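\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cmp}{\mathsf{Compare}}
\newcommand{\BL}{\mathrm{BL}}
\renewcommand{\paragraph}[1]{\subsection*{#1}}

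\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title[Private synthetic data up to isometry]{Differentially Private Synthetic Data up to Isometry:\\ Near-optimal Rates without the Ambient Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Private synthetic data with Wasserstein guarantees can adapt to the intrinsic dimension of a dataset, but under pure differential privacy no accuracy is possible once the ambient dimension is much larger than the sample size. We show that this obstruction concerns only the position of the data: if the Wasserstein distance is taken up to isometry, the ambient dimension disappears. For $n$ points on an unknown $k$-dimensional affine subspace of any normed space, $k\ge2$, the optimal error is $(\e n)^{-1/k}$. For an unknown set of Assouad dimension $k$ in an arbitrary metric space it is $(\e n)^{-1/(2k)}$, and allowing a small distortion $1+\gamma$ improves this to $\min\{\gamma^{-1}(\e n)^{-1/k},(\e n)^{-1/(2k)}\}$. These rates are tight up to logarithmic factors. They are attained by polynomial-time $\e$-differentially private algorithms, which also handle data that are only close to such sets. The main tool is a randomized nearest-neighbor tour whose law is stable under the insertion of a point, in every metric space.
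\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A synthetic dataset is released once and is then used for analyses that nobody planned at the time. It therefore needs two guarantees: one for the individuals in the original data, and one that covers a large class of statistics at once. The usual form of the first is differential privacy.

\begin{definition}[Differential privacy \cite{DR}]
A randomized algorithm $\cM$ on $\Omega^n$ is $\e$-differentially private ($\e$-DP) if $\PP\{\cM(\bX)\in O\}\le e^{\e}\,\PP\{\cM(\bX')\in O\}$ for every measurable set $O$ and all $\bX,\bX'\in\Omega^n$ that differ in one entry.
\end{definition}

For the second, Boedihardjo, Strohmer and Vershynin \cite{BSV} used the $1$-Wasserstein distance between the empirical measures $\mu_\bX$ and $\mu_\bY$ of the true and the synthetic data. On the cube $[0,1]^d$ with the $\ell^\infty$ metric and $d\ge2$, the optimal error is of order $(\e n)^{-1/d}$ \cite{BSV,HVZ}. He, Strohmer, Vershynin and Zhu \cite{HSVZ} showed how to do better, efficiently, for data near an unknown $k$-dimensional affine subspace. Their bound is
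\begin{equation}\label{eq:HSVZ}
\E W_1(\mu_\bX,\mu_\bY)\lesssim \sqrt{\sum_{i>k}\sigma_i(\bM)}+\sqrt{\frac{k\,d^{2.5}}{\e n}}+\sqrt{\frac dk}\,(\e n)^{-1/k},
\end{equation}
where $\sigma_1(\bM)\ge\sigma_2(\bM)\ge\cdots$ are the eigenvalues of the sample covariance matrix. They asked how the error must depend on $d$, and what can be achieved for nonlinear low-dimensional data.

Later work \cite{He,ZAYA} reaches the exponent $1/k$ for nonlinear sets, again with factors that grow with $d$. Such factors cannot be removed. Consider the $2^d$ datasets consisting of $n$ copies of a vertex of the cube. No measure is at distance less than $1/2$ from two of them. Hence, if $d\ge 2(\e n+1)$, every $\e$-DP algorithm has expected error at least $1/4$ on one of them (Lemma~\ref{lem:packing}). This seems to exclude datasets with more features than records, which are among those for which dimension reduction matters most.

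However, all these hard datasets have the same shape. Much of what is computed from a low-dimensional representation depends only on the distances between its points: clustering costs, kernel spectra, the distribution of distances, or a multidimensional scaling plot. This suggests keeping the Wasserstein distance and giving up the coordinates.

\begin{definition}[Wasserstein distance up to isometry]\label{def:W}
Let $\bX=(X_i)_{i\le n}$ and $\bY=(Y_a)_{a\le N}$ be datasets in spaces with metrics $\rho$ and $\widehat\rho$, and let $\gamma\ge0$. Then $W_1^\gamma(\bX,\bY)$ is the infimum of $W_1(\mu_{\bX'},\mu_{\bY'})$ over all metric spaces $(\cZ,\rho_\cZ)$ and all $\bX'\in\cZ^n$, $\bY'\in\cZ^N$ such that, for all indices,
\[
\rho_\cZ(X_i',X_j')=\rho(X_i,X_j),\qquad
\rho_\cZ(Y_a',Y_b')\le\widehat\rho(Y_a,Y_b)\le(1+\gamma)\rho_\cZ(Y_a',Y_b').
\]
\end{definition}

For $\gamma=0$ this is the $L^1$ version of Sturm's distance between metric measure spaces \cite{Sturm}, and it controls the Gromov--Wasserstein distance \cite{Memoli}. If $\Phi$ is a function of the distance matrix of $t$ independent samples, $1$-Lipschitz in the maximum norm, then the means of $\Phi$ under $\mu_\bX$ and $\mu_\bY$ differ by at most $2t\,W_1^0(\bX,\bY)$. Thus one release serves all such statistics.

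We determine the optimal private error for this loss up to logarithmic factors. The bounds contain no parameter of the ambient space, and they are attained in polynomial time.

\paragraph{Notation}
Throughout, $n\ge3$, $1/n\le\e\le1$, $0\le\gamma\le1$, and $k\ge2$ is an integer. We write $a\lesssim b$ or $a=O(b)$ if $a\le Cb$, where $C$ depends only on $k$ and on the constant $A$ introduced below. Logarithms are natural unless a base is shown, and $1/0=\infty$. A metric may vanish on distinct points. We abbreviate $\rho_{ij}=\rho(X_i,X_j)$ and often identify an index $i$ with the point $X_i$.

\paragraph{Organization of the paper}
Section~\ref{sec:main} states the algorithm and the theorems, and Section~\ref{sec:comparison} discusses earlier work. Section~\ref{sec:prelim} collects general lemmas. Sections~\ref{sec:tour}--\ref{sec:sub} analyze the steps of the algorithm in order, and Section~\ref{sec:proof} combines them. The lower bounds are in Section~\ref{sec:lower}.

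\subsection{Main results}\label{sec:main}

The data $\bX=(X_1,\dots,X_n)$ lie in a metric space $(\Omega,\rho)$ of diameter at most $1$. For a subset $S$ of a metric space containing $\Omega$, put
\[
\eta(\bX,S)=\Big(\frac1n\sum_{i=1}^n\rho(X_i,S)^2\Big)^{1/2}.
\]
Let $\cN(T,s)$ be the largest number of points of $T$ with mutual distances greater than $s$. We say that a nonempty compact set $S$ has \emph{Minkowski dimension at most $k$}, with constant $A$, if
\begin{equation}\label{eq:M}
\cN(S,s)\le As^{-k}\qquad(0<s\le1).
\end{equation}
It has \emph{Assouad dimension at most $k$}, with constant $A$, if in addition
\begin{equation}\label{eq:A}
\cN(S\cap B(z,R),s)\le A(R/s)^k\qquad(z\in S,\ 0<s\le R).
\end{equation}
Compact $k$-dimensional Lipschitz manifolds and their finite unions satisfy both conditions.

Algorithm~\ref{alg:main} never estimates $S$, or the location of any point. It has three stages.
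\begin{enumerate}
\item Order a random subsample along a randomized nearest-neighbor tour, and cut the tour into blocks of polylogarithmic size. The tour and the contents of the blocks stay secret.
\item Use the number of a block as a public name for a secret point of $\Omega$. Since a block contains many nearby points, questions about this secret point can be answered privately by voting.
\item Learn the distances between the secret points from such questions, in such a way that each block takes part in few positive answers.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Synthetic Data up to Isometry}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} $\bX\in\Omega^n$, privacy parameter $\e$, exponent $p\ge1$, and a choice of subroutine.
\State \textbf{(Subsampling)} Let $\Lambda=4^{p+1}(p+2)\log(n+1)$ and $q=\e/(40\Lambda)$. Put each $i\in[n]$ in $V$ independently with probability $q$.
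\State \textbf{(Tour and blocks)} Order $V$ by the random tour with exponent $p$, and cut the tour into blocks $B_1,\dots,B_N$ (Section~\ref{sec:tour}).
\State \textbf{(Radii)} Compute a private radius $r_a$ for each block (Section~\ref{sec:tests}).
\State \textbf{(Subroutine)} Run the metric subroutine (Algorithm~\ref{alg:metric}) or the linear subroutine (Algorithm~\ref{alg:linear}). It records weighted edges on $[N]$. Let $\widehat\rho$ be their shortest-path metric, truncated at $1$.
\State \textbf{Output:} The points $Y_a=(\widehat\rho(a,b))_{b\in[N]}\in[0,1]^N$, $a\in[N]$, with the $\ell^\infty$ metric. They satisfy $\|Y_a-Y_b\|_\infty=\widehat\rho(a,b)$.
\end{algorithmic}
\end{algorithm}

The first theorem contains the setting of \cite{HSVZ}.

\begin{theorem}[Affine subspaces]\label{thm:linear}
Let $\Omega$ be a subset of diameter at most $1$ of the unit ball of a normed space. Algorithm~\ref{alg:main} with $p=k+12$ and the linear subroutine is $\e$-DP. For every $\bX\in\Omega^n$ and every affine subspace $H$ of dimension at most $k$,
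\[
\E W_1^0(\bX,\bY)\lesssim\log^4 n\,\big(\eta(\bX,H)+(\e n)^{-1/k}\big).
\]
In particular, for $\Omega=[0,1]^d$ with the $\ell^\infty$ metric and any $d$,
\begin{equation}\label{eq:cube}
\E W_1^0(\bX,\bY)\lesssim\log^4 n\,\bigg(\sqrt{\sum_{i>k}\sigma_i(\bM)}+(\e n)^{-1/k}\bigg).
\end{equation}
\end{theorem}

The second theorem needs no linear structure. The algorithm reads only the matrix $(\rho_{ij})$.

\begin{theorem}[Arbitrary metric spaces]\label{thm:metric}
Let $\Omega$ be any metric space of diameter at most $1$. Algorithm~\ref{alg:main} with the metric subroutine is $\e$-DP, and the following hold for every $\bX\in\Omega^n$.
\begin{enumerate}
\item[(a)] Let $p=k+12$. For every $S$ of Assouad dimension at most $k$,
\[
\E W_1^\gamma(\bX,\bY)\lesssim\log^5 n\,\Big(\eta(\bX,S)+\min\big\{\gamma^{-1}(\e n)^{-1/k},\,(\e n)^{-1/(2k)}\big\}\Big).
\]
\item[(b)] Let $p=\lceil\sqrt{\log n}\,\rceil$ and $\gamma=0$. For every $k$ and every $S$ of Minkowski dimension at most $k$,
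\[
\E W_1^0(\bX,\bY)\lesssim e^{3\sqrt{\log n}}\big(\eta(\bX,S)+(\e n)^{-1/(2k)}\big).
\]
\end{enumerate}
\end{theorem}

\paragraph{Optimality}
Apart from the factors in front, the dependence on $\e n$ and $\gamma$ cannot be improved, even in the cube and with unlimited computation.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\e n$ be sufficiently large in terms of $k$. Let $\cM$ be an $\e$-DP algorithm that maps datasets of size $n$ in $([0,1]^d,\ell^\infty)$ to finite datasets in arbitrary metric spaces.
\begin{enumerate}
\item[(a)] If $d\ge\e n$ and $0\le\gamma\le1/110$, there is a dataset $\bX$, contained in a set of Assouad dimension at most $k$ with constant $7^k$, such that
\[
\E W_1^\gamma(\bX,\cM(\bX))\gtrsim\min\big\{\gamma^{-1}(\e n)^{-1/k},\,(\e n)^{-1/(2k)}\big\}.
\]
\item[(b)] If $d=k$, there is a dataset $\bX$ with $\E W_1^0(\bX,\cM(\bX))\gtrsim(\e n)^{-1/k}$.
\end{enumerate}
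\end{theorem}

\paragraph{Linear and nonlinear data}
Up to logarithmic factors, an unknown $k$-dimensional subspace of an arbitrary normed space is as easy as the known cube $[0,1]^k$. The same rate is available for nonlinear sets if distances may be distorted by a fixed small percentage. Without distortion, nonlinear sets are harder: accuracy $\alpha$ needs about $\alpha^{-2k}/\e$ records in place of $\alpha^{-k}/\e$. For fixed $d$ and $n\to\infty$ this separation does not appear, since both exponents are then $1/k$.

\paragraph{Running time and adaptivity}
We count exact arithmetic and sampling operations. With the metric subroutine, the algorithm takes $n^3\log^{O(1)}n$ steps given the distance matrix, for every $k$. With the linear subroutine on $[0,1]^d$ it takes $d\,n^{O(k)}$ steps, which is polynomial for fixed $k$. Neither version is given $S$, $H$, $A$ or $\eta$. In Theorem~\ref{thm:metric}(b) the algorithm is not given $k$ either.

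\subsection{Comparison to previous results}\label{sec:comparison}

\paragraph{Private synthetic data}
For nonlinear $k$-dimensional data in the cube, Donhauser et al.\ \cite{Don} obtained the exponent $1/(k+1)$. For $k>2$, He \cite{He} proved a bound of order $d^{3/2}(d\log(\e n)/(\e n))^{1/k}$ in the Euclidean metric. Zare Moayedi et al.\ \cite{ZAYA} proved a bound of order $(d^2/(\e n))^{1/k}$ under an external packing condition. The mechanisms of \cite{BSV,FMST} work in general metric spaces, but the space is public and its size or covering numbers enter the error. All these results bound $W_1$ in the original coordinates, which is a stronger loss than ours, and our theorems do not improve them for that loss. Our results apply for arbitrarily large $d$, where a guarantee in the original coordinates is impossible.

\paragraph{Dimension reduction}
Under approximate differential privacy, a subspace can be learned with a sample size independent of $d$ if the data lie on it or extremely close to it \cite{SS,Tsfadia}. We use pure privacy and make no such assumption. In Euclidean space, a Johnson--Lindenstrauss projection \cite{JL} followed by a known mechanism removes $d$ at the price of some distortion, so the Euclidean case with constant $\gamma$ is not the point of Theorem~\ref{thm:metric}. There is no comparable reduction for the $\ell^\infty$ metric used in \cite{HSVZ}, which contains every finite metric space \cite{Matousek}.

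\paragraph{Node privacy}
A distance matrix is a weighted graph, and changing a record changes one row and one column. In this sense the closest earlier problem is node-private graphon estimation, where the output is also judged up to relabeling. The estimator of Borgs, Chayes and Smith \cite{BCS} applies the exponential mechanism to block models and takes exponential time. The algorithm of \cite{CDOHLS} is polynomial for a constant number of blocks. Our rates require polynomially many blocks, and the triangle inequality is what makes this efficient.

\paragraph{Microaggregation and tours}
Grouping similar records to lower sensitivity is a familiar idea. In \cite{SDSM} the groups follow a fixed order of the domain, and in \cite{BSVcov} they come from a net in a privately computed subspace. A traveling salesman path through a net of a public space is used in \cite{BSV} to reduce to one dimension. Our tour is a randomized form of the nearest-neighbor heuristic \cite{RSL} and runs through the private data themselves. Its stability (Proposition~\ref{prop:stable}) is, to our knowledge, new.

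\paragraph{Other tools}
We take two ideas from Ghazi, Kamath, Kumar, Manurangsi and Sealfon \cite{GKKMS}: subsampling turns a one-sided privacy bound into pure privacy, and monotone threshold tests need to pay only for positive answers (see also \cite{KMS}). The metric subroutine follows the net-based construction of spanners in doubling spaces \cite{HM}. The linear subroutine uses bases of maximal determinant, as in \cite{AK}. The chaining argument goes back to Dudley \cite{Dudley}, and the lower bounds use the packing method \cite{HT}. We prove everything in the form in which it is needed.

\section{Preliminaries}\label{sec:prelim}

\subsection{Differential privacy}

The first lemma is the version of \cite[Lemma 3.1]{GKKMS} for replacement of a record.

\begin{lemma}\label{lem:subsample}
For $V\subseteq[n]$, let $P_V$ be a distribution that depends on the data only through $(X_i)_{i\in V}$. Suppose that $P_{V\cup\{x\}}\le C P_V$ as measures, for all datasets, all $V$ and all $x\notin V$. Include each index in $V$ independently with probability $q\le1/2$, and sample from $P_V$. This algorithm is $2Cq$-DP.
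\end{lemma}

\begin{proof}
Let two datasets differ at the index $x$, and condition on $U=V\setminus\{x\}$. The distribution $P_U$ is the same for both. Each conditional output distribution lies between $(1-q)P_U$ and $(1-q+Cq)P_U$. The ratio of these bounds is at most $1+2Cq$.
\end{proof}

\begin{lemma}\label{lem:packing}
Consider a finite family of datasets of size $n$. Suppose that each output is declared good for at most a fraction $\frac12e^{-\e n}$ of them. Then for every $\e$-DP algorithm there is a dataset in the family on which the output is good with probability at most $1/2$.
\end{lemma}

\begin{proof}
Fix a dataset $\bX_0$. Applying privacy $n$ times gives $\PP\{\cM(\bX)\text{ is good for }\bX\}\le e^{\e n}\,\PP\{\cM(\bX_0)\text{ is good for }\bX\}$. Average over $\bX$ in the family.
\end{proof}

\subsection{Cells}

Until the end of Section~\ref{sec:proof}, the accuracy statements refer to a fixed set $S$ satisfying \eqref{eq:M}. We write
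\[
e(x)=\rho(x,S),\qquad e_i=e(X_i),\qquad \eta=\eta(\bX,S),\qquad n_0=qn,\qquad \eta_0=\eta+n_0^{-1/k},
\]
and assume $n_0\ge1$. Smaller $n_0$ is covered by the trivial case in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:cells}
For $0<s\le1$, the set $\{i:e_i\le s/4\}$ has a partition $\cP_s$ into $O(s^{-k})$ cells of diameter at most $s$. If \eqref{eq:A} holds, every ball of radius $R\ge s$ meets $O((R/s)^k)$ of the cells.
\end{lemma}

\begin{proof}
Take a maximal subset of $S$ with mutual distances greater than $s/4$. Assign each $i$ with $e_i\le s/4$ to a point of this subset within distance $s/2$. If several cells meet a ball of radius $R$, their assigned points lie within $3R$ of one another. The counts follow from \eqref{eq:M} and \eqref{eq:A}.
\end{proof}

\subsection{Wasserstein distance}

For a signed measure $\nu$, let $\|\nu\|_{\BL}$ be the supremum of $\int f\,d\nu$ over $1$-Lipschitz functions with $|f|\le1$. Such functions extend to any larger metric space with the same bounds. Since $\diam\Omega\le1$, Kantorovich--Rubinstein duality gives $W_1(\mu,\mu')=\|\mu-\mu'\|_{\BL}$ for finitely supported probability measures on $\Omega$.

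\begin{lemma}\label{lem:chain}
Let $\nu=\sum_i\nu_i\delta_{X_i}$ be a random signed measure with $\E|\nu_i|\lesssim1/n$ for all $i$ and $\E(\sum_{i\in Q}\nu_i)^2\lesssim|Q|/(nn_0)$ for all $Q\subseteq[n]$. Then $\E\|\nu\|_{\BL}\lesssim\eta_0\log n$.
\end{lemma}

\begin{proof}
Let $h\le1$ be a power of $2$ comparable to $n_0^{-1/k}$. For dyadic $s\in[h,1]$ choose an $s$-net $T_s$ of $S$ with $|T_s|\le As^{-k}$. Let $g_h(i)\in T_h$ be within $e_i+h$ of $X_i$. Let $g_{2s}(i)\in T_{2s}$ be a function of $g_s(i)$ within distance $2s$ of it. Telescoping along this chain gives
\[
\|\nu\|_{\BL}\le\sum_i|\nu_i|(e_i+h)+\sum_s2s\sum_{y\in T_s}\Big|\sum_{i:\,g_s(i)=y}\nu_i\Big|.
\]
The first sum has expectation $O(\eta+h)$. By the Cauchy--Schwarz inequality, the term with index $s$ has expectation $O(s\sqrt{|T_s|/n_0})=O(s^{1-k/2}n_0^{-1/2})$. This is $O(h)$ because $k\ge2$, and there are $O(\log n)$ such terms.
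\end{proof}

\begin{lemma}\label{lem:glue}
Let $c_1,\dots,c_N$ be points of $\bX$, and let $\bY$ have distances $\widehat\rho(a,b)$. Suppose that for some $z_1,\dots,z_N\ge0$,
\begin{equation}\label{eq:goal}
\rho(c_a,c_b)\le\widehat\rho(a,b)\le(1+\gamma)\rho(c_a,c_b)+z_a+z_b\qquad(a,b\in[N]).
\end{equation}
Put $\mu_c=\frac1N\sum_a\delta_{c_a}$ and $\bar z=\frac1N\sum_az_a$. Then $W_1^\gamma(\bX,\bY)\le W_1(\mu_\bX,\mu_c)+\bar z$.
\end{lemma}

\begin{proof}
Take the disjoint union of $\bX$ and $\bY$, with their own distances as edge lengths. Join $Y_a$ to $c_a$ by an edge of length $z_a$, and let $\rho_\cZ$ be the shortest-path metric. An excursion from $c_a$ to $c_b$ through $\bY$ has length at least $\widehat\rho(a,b)\ge\rho(c_a,c_b)$, so $\rho_\cZ=\rho$ on $\bX$. An excursion from $Y_a$ to $Y_b$ through $\bX$ has length at least $z_a+\rho(c_a,c_b)+z_b\ge\widehat\rho(a,b)/(1+\gamma)$, so $\rho_\cZ\le\widehat\rho\le(1+\gamma)\rho_\cZ$ on $\bY$. Finally, $W_1(\mu_c,\mu_\bY)\le\bar z$ in this space.
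\end{proof}

\section{A stable random tour}\label{sec:tour}

\subsection{Stability under insertion}

Put $\kappa(i,j)=(\rho_{ij}+1/n)^{-p}$. The \emph{random tour} of $V\subseteq[n]$ starts at a uniformly random element of $V$. From $i$ it moves to an unvisited $j\in V$ with probability proportional to $\kappa(i,j)$, and it stops when all of $V$ has been visited. The triangle inequality gives
\begin{equation}\label{eq:ultra}
\kappa(i,j)\ge2^{-p}\min\{\kappa(i,l),\kappa(l,j)\}.
\end{equation}
This is the reason for using a power of the distance. An exponential kernel does not satisfy such an inequality uniformly over scales.

\begin{proposition}[Stability of the tour]\label{prop:stable}
Let $x\in[n]\setminus V$. For every dataset and every ordering $\pi$ of $V$,
\[
\PP\{\text{the tour of $V\cup\{x\}$, with $x$ deleted, is }\pi\}\le\Lambda\,\PP\{\text{the tour of $V$ is }\pi\}.
\]
\end{proposition}

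\begin{proof}
We may assume that $V\ne\emptyset$, and relabel so that $\pi=(1,\dots,t)$. Write
\[
a_j=\kappa(x,j),\qquad R_j=\sum_{l=j}^t a_l,\qquad Z_j=\sum_{l=j+1}^t\kappa(j,l).
\]
For $0\le j\le t$, let $\pi^j$ be $\pi$ with $x$ inserted after the first $j$ elements. Let $Q_j$ be the probability of $\pi^j$ for $V\cup\{x\}$ divided by the probability of $\pi$ for $V$. We must show that $\sum_jQ_j\le\Lambda$.

The presence of $x$ lowers the probability of each starting point and of each step made before $x$ is visited. It does not change the steps made after the tour has left $x$. Hence $Q_0\le1$, $Q_t\le1$, and for $0<j<t$,
\[
Q_j\le\frac{a_j}{a_j+Z_j}\cdot\frac{a_{j+1}}{R_{j+1}}\cdot\frac{Z_j}{\kappa(j,j+1)}
\le\frac{2^p\,b_j\,a_{j+1}}{R_{j+1}\min\{a_j,a_{j+1}\}},\qquad b_j:=\min\{a_j,Z_j\},
\]
where we used \eqref{eq:ultra}. If $a_j\le a_{j+1}$, this is at most $2^pa_{j+1}/R_{j+1}$. Otherwise it equals $2^pb_j/R_{j+1}$. A second use of \eqref{eq:ultra} gives
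\[
R_{j+1}\ge2^{-p}\sum_{l=j+1}^t\min\{a_j,\kappa(j,l)\}\ge2^{-p}b_j .
\]
Therefore $b_jR_j=b_ja_j+b_jR_{j+1}\le(2^p+1)a_jR_{j+1}$. In both cases,
\[
Q_j\le2^p\frac{a_{j+1}}{R_{j+1}}+2^p(2^p+1)\frac{a_j}{R_j}.
\]
For $j<t$ we have $a_j/R_j=1-R_{j+1}/R_j\le\log(R_j/R_{j+1})$. Any two values of $\kappa$ have ratio at most $(n+1)^p$, so $R_1/R_t\le(n+1)^{p+1}$. Thus
\[
\sum_{j=0}^tQ_j\le2+2\cdot4^p\sum_{j=1}^t\frac{a_j}{R_j}\le2+2\cdot4^p\big(1+(p+1)\log(n+1)\big)\le\Lambda.\qedhere
\]
\end{proof}

The proposition holds for every ordering, however unlikely, and it uses no assumption on dimension. Both features are needed for pure privacy.

\subsection{Length of the tour}

Let $V$ be the subsample in Algorithm~\ref{alg:main}, and let $\cL$ be the sum of the distances between consecutive points of its tour.

\begin{proposition}\label{prop:length}
For every $p\ge1$ we have $\E\cL\lesssim n^{2/p}n_0\eta_0$. If \eqref{eq:A} holds and $p=k+12$, then $\E\cL\lesssim n_0\eta_0$.
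\end{proposition}

\begin{proof}
Let $\cL_s$ be the number of steps longer than $s$. Then $\cL=\int_0^1\cL_s\,ds$ and $\E\cL_s\le n_0$. Suppose that $\eta_0\le h\le s/2$, which implies $h\ge1/n$, and consider the cells of $\cP_h$. Call a step exceptional if it starts outside all cells, or at the last visited point of a cell. The expected number of exceptional steps is at most
\begin{equation}\label{eq:exceptional}
16n_0\eta^2/h^2+|\cP_h|\lesssim n_0(\eta_0/h)^2+n_0(\eta_0/h)^k\lesssim n_0(\eta_0/h)^2.
\end{equation}
Any other step starts in a cell $Q$ in which $u\ge1$ points of $V$ are still unvisited. The normalizing sum for that step is at least $u(2h)^{-p}$.

For the first claim, let $s\ge2n^{2/p}\eta_0$ and $h=s/(2n^{2/p})$. Given the past, a nonexceptional step is longer than $s$ with probability at most $n(2h/s)^p=1/n$. So $\E\cL_s\lesssim n_0(\eta_0/h)^2+1$. Integrating over $s$ proves the claim, since $n_0\eta_0\ge1$.

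For the second claim, condition on $V$. A step longer than $s$ from $Q$ ends at a point $j$ with $\rho(j,Q)>s/2$. Its conditional probability is therefore at most $\min\{1,\Gamma_Q/u\}\le\sqrt{\Gamma_Q/u}$, where
\[
\Gamma_Q=\sum_{j\in V:\ \rho(j,Q)>s/2}\Big(\frac{2h}{\rho(j,Q)}\Big)^p.
\]
For a fixed $j$ and $l\ge0$, Lemma~\ref{lem:cells} shows that $O((2^ls/h)^k)$ cells satisfy $2^{l-1}s<\rho(j,Q)\le2^ls$. Summing over $l$ and $j$ gives $\sum_Q\Gamma_Q\lesssim|V|(h/s)^{12}$. Each value of $u$ occurs at most once in each cell. Hence the expected number of long nonexceptional steps is at most
\[
\sum_Q2\sqrt{|Q\cap V|\,\Gamma_Q}\le2\Big(|V|\sum_Q\Gamma_Q\Big)^{1/2}\lesssim|V|(h/s)^6 .
\]
For $s\ge16\eta_0$ choose $h=\eta_0^{1/4}s^{3/4}$. Together with \eqref{eq:exceptional} this gives $\E\cL_s\lesssim n_0(\eta_0/s)^{3/2}$, and we integrate again.
\end{proof}

\subsection{Cutting the tour into blocks}\label{sec:blocks}

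Each subroutine comes with a number $\Delta\ge1$, specified in Section~\ref{sec:sub}. Put
\[
m=\lceil C_0\Delta\log n\rceil,
\]
where $C_0$ is a sufficiently large constant. It is absolute for the metric subroutine and depends on $k$ for the linear one. If $n_0<m^2$, Algorithm~\ref{alg:main} outputs a single point and stops. From now on we assume $n_0\ge m^2$.

Let $m_1,m_2,\dots$ be independent random variables in $\{0,\dots,m\}$, where a value $u\ge1$ has weight $2^u$ and the value $0$ has weight $n$. The extra weight at $0$ is used in Lemma~\ref{lem:blocks}. For $u\ge0$,
\begin{equation}\label{eq:sizes}
\PP\{m_a\le m-u\}\le2^{1-u}+n2^{-m},\qquad\text{and hence}\qquad\E(m-m_a)^2\lesssim1 .
\end{equation}
Put $\bar m=\E m_a$ and $N=\lfloor(n_0-\sqrt{n_0}\log n)/\bar m\rfloor$. Then $N$ is comparable to $n_0/m$ and does not depend on the data. For $a\in[N]$, the block $B_a$ consists of the elements of the tour in positions $m_1+\dots+m_{a-1}+1$ through $m_1+\dots+m_a$. Positions beyond the end of the tour are ignored.

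\begin{lemma}\label{lem:blocks}
For $x\notin V$, the law of the blocks of $V\cup\{x\}$, with $x$ deleted, is at most $7\Lambda$ times the law of the blocks of $V$.
\end{lemma}

\begin{proof}
Fix an ordering $\pi$ of $V$ and an insertion position $j$. For a vector of sizes $\bfm$, define $\bfm'$ by decreasing $m_a$ by one if position $j+1$ belongs to block $a$. If that position belongs to no block, put $\bfm'=\bfm$. Cutting $\pi^j$ according to $\bfm$ and deleting $x$ gives the same blocks as cutting $\pi$ according to $\bfm'$.

A preimage of $\bfm'$ is either $\bfm'$ itself or is obtained by increasing a coordinate $a$ with $\sum_{b<a}m'_b\le j\le\sum_{b\le a}m'_b$. At most two such $a$ have $m_a'\ge1$, and each of these preimages is twice as likely as $\bfm'$. If $m_a'=0$, the ratio of probabilities is $2/n$. So the preimages have total probability at most $(1+4+2N/n)\PP\{\bfm'\}\le7\,\PP\{\bfm'\}$. Now sum over $j$ and $\pi$ and apply Proposition~\ref{prop:stable}.
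\end{proof}

\section{Private comparisons between blocks}\label{sec:tests}

\subsection{Tests}

A \emph{test} is specified by a list of blocks $a_1,\dots,a_g$, a property of $g$-tuples of points, and a threshold $F_0$. The list either has distinct entries or is of the form $(a,a)$. Let $F$ be the number of tuples in $B_{a_1}\times\dots\times B_{a_g}$ with the property, divided by $m^g$. The test answers Yes with probability
\[
\min\Big\{1,\ \exp\Big(\frac{m}{2\Delta}(F-F_0)\Big)\Big\},
\]
and No otherwise. Once the blocks have been formed, the algorithm accesses the data only through tests.

\begin{lemma}\label{lem:tests}
Suppose that a procedure chooses its tests from earlier answers and independent coins. Suppose also that, for every sequence of answers, each block occurs in at most $\Delta$ tests answered Yes. Then adding one point to a block of size less than $m$ multiplies the probability of any sequence of answers by at most $e$, for each value of the coins.
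\end{lemma}

\begin{proof}
The new point increases $F$ by an amount in $[0,2/m]$ in tests that involve its block, and leaves the other tests unchanged. So no answer No becomes more likely. At most $\Delta$ answers Yes become more likely, each by a factor of at most $e^{1/\Delta}$.
\end{proof}

Let $g_0$ bound the length of the lists: $g_0=2$ for the metric subroutine and $g_0=k+3$ for the linear one. Put $\beta=1/(10g_0)$. A test always answers Yes when $F\ge F_0$. We say that it \emph{errs} if it answers Yes although $F\le F_0-\beta/2$. Given the past, this has probability at most $n^{-\beta C_0/4}$.

\subsection{Radii and centers}

Let $J=\lceil\log_2n\rceil$ and $\cD=\{2^{-J},\dots,1/2,1\}$. For each block $a$, go through $s\in\cD$ in increasing order, and test the property $\rho(x,y)\le s$ on the list $(a,a)$ with $F_0=1-\beta/2$. The \emph{radius} $r_a$ is the first $s$ with answer Yes, or $1$ if there is none.

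For the analysis only, define the \emph{center} $c_a$ as a point of $B_a$ that has the largest number of members of $B_a$ within distance $r_a$. If $B_a$ is empty, put $c_a=X_1$. Write
\[
\tau_a=r_a+e(c_a)\ge\frac1{2n},\qquad\bar\tau=\frac1N\sum_a\tau_a .
\]
Let $\cE_0$ be the event that $\sum_{a\le N}m_a\le|V|$, that $m_a\ge(1-\beta/4)m$ for all $a\le N$, and that none of the tests for the radii errs. Let $\cE\subseteq\cE_0$ be the event that, in addition, no test in the subroutine errs.

\begin{lemma}\label{lem:good}
We have $\PP(\cE^c)\lesssim1/n$. On $\cE_0$, every block satisfies $r_a\le2\diam B_a+1/n$, and at least $(1-\beta)m$ members of $B_a$ lie within $r_a$ of $c_a$.
\end{lemma}

\begin{proof}
The variable $\sum_am_a-|V|$ has mean at most $-\sqrt{n_0}\log n$ and variance $O(n_0)$. It is a sum of independent terms, each exceeding its own mean by at most $O(1)$. By the one-sided Bernstein inequality it is positive with probability $O(1/n)$. The condition on the individual sizes fails with probability $O(1/n)$ by \eqref{eq:sizes}. The algorithm makes at most $n^{C_1}$ tests, where $C_1$ does not depend on $C_0$ (see Section~\ref{sec:sub}). For large $C_0$, a union bound completes the proof of the first claim.

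On $\cE_0$ we have $|B_a|=m_a$. If $s\ge\diam B_a$, then $F\ge(1-\beta/4)^2\ge F_0$ and the answer is Yes. This bounds $r_a$. The test at $s=r_a$ did not err, so more than $(1-\beta)m^2$ ordered pairs in $B_a$ are within distance $r_a$. Averaging over the first point of the pair gives the last claim.
\end{proof}

\subsection{Comparisons and measurements}

Let $a_1,\dots,a_g$ be distinct blocks with $g\le g_0$, and let $\varphi:\Omega^g\to\R$ be $L_j$-Lipschitz in its $j$th argument. Put $\omega=\sum_jL_jr_{a_j}$. We write $\Cmp(\varphi,\ell)$ for the test of the property $\varphi\le\ell+\omega$ with threshold $F_0=1/2$.

\begin{lemma}\label{lem:compare}
On $\cE$, every call of $\Cmp(\varphi,\ell)$ satisfies
\[
\varphi(c_{a_1},\dots,c_{a_g})\le\ell\quad\Longrightarrow\quad\text{the answer is Yes}\quad\Longrightarrow\quad\varphi(c_{a_1},\dots,c_{a_g})\le\ell+2\omega .
\]
\end{lemma}

\begin{proof}
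By Lemma~\ref{lem:good}, there are at least $(1-\beta)^gm^g\ge0.9m^g$ tuples on which $\varphi$ is within $\omega$ of its value at the centers. If that value is at most $\ell$, then $F\ge0.9$. If it exceeds $\ell+2\omega$, then $F\le0.1$.
\end{proof}

Suppose that $r_a,r_b\le s$ and that $R$ is a positive multiple of $s$. To \emph{measure $(a,b)$ at scale $s$ with range $R$}, call $\Cmp(\rho,\ell)$ on $(a,b)$ for $\ell=s,2s,\dots,R$. Stop at the first Yes and return $\ell+4s$. If there is no Yes, return nothing. On $\cE$, a value is returned whenever $\rho(c_a,c_b)\le R$, and every returned value lies in
\begin{equation}\label{eq:measure}
[\rho(c_a,c_b),\ \rho(c_a,c_b)+5s].
\end{equation}

\subsection{Accuracy guarantee for the centers}

\begin{proposition}\label{prop:centers}
With $\mu_c=\frac1N\sum_a\delta_{c_a}$,
\[
\E\big[\one_{\cE_0}\big(\bar\tau+W_1(\mu_\bX,\mu_c)\big)\big]\lesssim\frac m{n_0}\E\cL+\eta_0\log n .
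\]
\end{proposition}

\begin{proof}
The blocks are disjoint pieces of the tour, so $\sum_a\diam B_a\le\cL$. For every $i\in B_a$ we have $e(c_a)\le\diam B_a+e_i$. Averaging over $i\in B_a$ and using Lemma~\ref{lem:good}, we get on $\cE_0$
\[
\bar\tau\lesssim\frac{\cL}N+\frac1n+\frac1{n_0}\sum_{i\in V}e_i .
\]
The last term has expectation at most $\eta$. This proves the bound for $\bar\tau$.

Let $\chi_a$ be the indicator of the event that $m_1,\dots,m_{a-1}\ge1$ and that the tour has a position $m_1+\dots+m_{a-1}+1$. In that case let $h_a$ be the element in this position. Define
\[
\nu=\frac1{n_0}\sum_i(q-\one_{i\in V})\delta_{X_i},\qquad
\nu'=\frac1{n_0}\sum_a(m_a-\bar m)\chi_a\delta_{h_a}.
\]
The measure $\nu$ satisfies the hypotheses of Lemma~\ref{lem:chain} by independence. For $\nu'$, condition on the tour. Then $\chi_a$ and $h_a$ are determined by $m_1,\dots,m_{a-1}$, and the indices $h_a$ with $\chi_a=1$ are distinct. By \eqref{eq:sizes} and the orthogonality of martingale differences, the conditional second moment of $\sum_{i\in Q}\nu'_i$ is $O(|Q\cap V|/n_0^2)$. Similarly, the conditional mean of $|\nu_i'|$ is $O(\one_{i\in V}/n_0)$. After averaging over $V$, Lemma~\ref{lem:chain} applies to $\nu'$ as well.

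On $\cE_0$ all $\chi_a$ equal $1$, we have $h_a\in B_a$, and
\[
\mu_\bX-\mu_c=\nu+\nu'+\frac1{n_0}\Big(\sum_{i\in V}\delta_{X_i}-\sum_am_a\delta_{h_a}\Big)+\Big(\frac{\bar m}{n_0}\sum_a\delta_{h_a}-\mu_c\Big).
\]
The norms of the last two terms add up to at most
\[
\frac{\big||V|-\sum_am_a\big|+m\cL}{n_0}+\frac{|n_0-N\bar m|}{n_0}+\frac{\cL}N .
\]
Both $|n_0-N\bar m|$ and $\E\big||V|-\sum_am_a\big|$ are $O(\sqrt{n_0}\log n)$. Since $n_0^{-1/2}\le\eta_0$, the proposition follows.
\end{proof}

\section{Synthetic data subroutines}\label{sec:sub}

It remains to find a metric $\widehat\rho$ satisfying \eqref{eq:goal}. There are about $N^2$ distances, but each block may take part in only $\Delta$ positive answers.

In this section we condition on the blocks and the radii, and assume that $\cE_0$ holds. The centers are then fixed, and $\E'$ denotes the conditional expectation. On $\cE$, every edge $ab$ recorded by either subroutine will have length at least $\rho(c_a,c_b)$. This gives the left inequality in \eqref{eq:goal}.

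For each subroutine we will define when a block is \emph{unresolved} at a scale $s\in\cD$. Let $U_s$ be the number of such blocks. Let $s_a$ be twice the largest scale at which $a$ is unresolved, or $2^{-J}$ if there is none. Then $a$ is resolved at all scales $s\ge s_a$ in $\cD$, and
\begin{equation}\label{eq:sa}
\frac1N\sum_as_a\le\frac1n+\frac2N\sum_{s\in\cD}sU_s .
\end{equation}
To estimate the right side we use, for $x\ge0$ and $\alpha\ge2$,
\begin{equation}\label{eq:dyadic}
\sum_{s\in\cD}s\,\one_{x>s}\le2x,\qquad\sum_{s\in\cD}s\min\{1,xs^{-\alpha}\}\le4x^{1/\alpha}.
\end{equation}

\subsection{The metric subroutine}

At each scale, nearby blocks are gathered into clusters, and the members of a cluster share the cost of measuring its distances to other clusters. Leaders are chosen at random so that a few outliers cannot come to represent many blocks.

\begin{algorithm}[ht]
\caption{Metric Subroutine}\label{alg:metric}
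\begin{algorithmic}
\State \textbf{Input:} The radii $r_a$ and the distortion $\gamma$. Put $K=\lceil100J/\gamma\rceil$, with $K=\infty$ if $\gamma=0$. Carry out the following two steps afresh for each $s\in\cD$.
\State \textbf{(Merging)} Each block with $r_a\le s$ starts as a cluster of size one and is its leader. While there are two clusters of equal size whose leaders have not been compared, call $\Cmp(\rho,s)$ on these leaders. If the answer is Yes, record an edge of length $5s$ between them, unite the clusters, and choose one of the two leaders by a fair coin.
\State \textbf{(Measuring)} Mark all blocks unused. Consider each pair of clusters once. If both contain an unused block, take one from each and measure this pair at scale $s$ with range $\min\{Ks,1\}$. If a value is returned, record an edge of that length and mark both blocks used.
\State \textbf{Output:} All recorded edges.
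\end{algorithmic}
\end{algorithm}

A cluster doubles in size at each merge. So at each scale a block takes part in at most $J+1$ positive answers, whatever the answers are. Counting also its radius, we take $\Delta=1+(J+1)^2$. The number of tests is at most an absolute constant times $n^3\log n$.

\begin{proposition}\label{prop:metric}
On $\cE$, the output of Algorithm~\ref{alg:metric} satisfies \eqref{eq:goal} with numbers $z_a$ such that, under \eqref{eq:A},
\[
\E'[\one_\cE\,\bar z]\lesssim J\Big(\bar\tau+\min\big\{K(J^2/N)^{1/k},\ (J^2/N)^{1/(2k)}\big\}\Big).
\]
The bound with the second term of the minimum does not require \eqref{eq:A}.
\end{proposition}

\begin{proof}
We work on $\cE$. By Lemma~\ref{lem:compare} and \eqref{eq:measure}, no recorded edge is shorter than the distance between the corresponding centers. At scale $s$, each block in a cluster is joined to its leader by a path of length at most $5Js$.

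Call $a$ unresolved at scale $s$ if $r_a>s$, or if all blocks of its cluster end up used. Suppose that $a$ and $b$ are resolved and that $\rho(c_a,c_b)\le Ks/2$. We claim that
\begin{equation}\label{eq:resolved}
\widehat\rho(a,b)\le\rho(c_a,c_b)+45Js .
\end{equation}
This is clear if they share a cluster. Otherwise their clusters were measured through blocks $a'$ and $b'$, which are joined to $a$ and $b$ by paths of length at most $10Js$ each. Then $\rho(c_{a'},c_{b'})\le\rho(c_a,c_b)+20Js\le Ks$, and also $\rho(c_{a'},c_{b'})\le1$. So an edge of length at most $\rho(c_a,c_b)+20Js+5s$ was recorded, which proves \eqref{eq:resolved}.

We next check the exact distortion. For arbitrary $a,b$, write $\varrho=\rho(c_a,c_b)$. The argument just given needs only $\varrho+20Js\le Ks$, which holds if $s\ge\varrho/(K-20J)$. If $\widehat\rho(a,b)$ is to be bounded with distortion $\gamma$, it is enough to have a scale at which $45Js\le\gamma\varrho+O(J)(s_a+s_b)$. To leave room for dyadic rounding, we run Algorithm~\ref{alg:metric} with $\gamma/2$ as its distortion input, so that $K=\lceil200J/\gamma\rceil$; this is the value of $K$ meant in the proposition and in Theorem~\ref{thm:metric}. Let $s$ be the smallest power of $2$ that is at least $\max\{s_a,s_b,2\varrho/K\}$. Inequality \eqref{eq:resolved} holds for this $s$, trivially so if $s>1$. Since $s\le s_a+s_b+4\varrho/K$ and $180J/K\le\gamma$, we obtain \eqref{eq:goal} with $z_a=45Js_a$.

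It remains to count unresolved blocks. At scale $s$, call a block $a$ \emph{far} if $e(c_a)>s/4$. Let $M_s$ be the number of blocks whose final leader is far. During merging, the number of blocks with a far leader is a martingale, because the merged clusters have equal sizes and the coin is fair. This is true whether or not tests err. Hence
\begin{equation}\label{eq:far}
\E'M_s\le\#\{a:e(c_a)>s/4\}.
\end{equation}
Each block is used at most once, so at most $M_s$ measured edges touch a cluster with a far leader.

The leaders of two final clusters of equal size were compared with answer No. Their centers are therefore more than $s$ apart, and cannot share a cell of $\cP_s$. There are at most $J+1$ sizes, so there are $O(Js^{-k})$ clusters whose leader is not far. If two clusters are joined by a measured edge, the centers of their leaders are within $(K+4+10J)s\le2Ks$. Under \eqref{eq:A}, Lemma~\ref{lem:cells} then shows that each cluster is joined to $O(JK^k)$ clusters whose leader is not far. Every used block is an endpoint of a measured edge, so
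\[
U_s\lesssim\#\{a:r_a>s\}+M_s+\min\big\{N,\ J^2K^ks^{-k},\ J^2s^{-2k}\big\}.
\]
Only the middle term of the minimum uses \eqref{eq:A}. Now apply \eqref{eq:sa}, \eqref{eq:dyadic} and \eqref{eq:far}.
\end{proof}

\subsection{The linear subroutine}

Now let $\Omega$ be as in Theorem~\ref{thm:linear}, and let $S$ lie in an affine subspace of dimension at most $k$. Put $D=k+1$. Lift each point $x$ to $\tilde x=(x,1)$, with the norm $\|(x,t)\|=\max\{\|x\|,|t|\}$. Then $\|\tilde x\|=1$ for $x\in\Omega$, and $\tilde x$ is within $e(x)$ of a fixed linear subspace $\widetilde H$ of dimension at most $D$.

The plan is to eliminate blocks by approximate linear relations until all centers are expressed through at most $D$ of them. This takes $O(\log n)$ rounds, so we cannot afford to multiply the errors by a constant in each round. We therefore use relations with two coefficients $\pm1$ and all other coefficients small.

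\begin{lemma}\label{lem:relation}
Let $y_1,\dots,y_t$ be vectors in a space of dimension at most $D$, where $t>D$, and put $y_0=0$. There are distinct indices $u\in[t]$ and $v\in\{0,\dots,t\}$, and a set $I\subseteq[t]\setminus\{u,v\}$ with $|I|\le D$, such that
\[
y_u-y_v=\sum_{j\in I}\lambda_jy_j,\qquad|\lambda_j|\le4(t-D)^{-1/D}.
\]
\end{lemma}

\begin{proof}
Among the vectors choose a basis $(y_j)_{j\in I}$ of their span with maximal absolute determinant. By Cramer's rule, all the vectors have coordinates in $[-1,1]$ in this basis. Divide the coordinate cube into at most $g^D$ subcubes of side $2/g$, where $g=\lfloor(t-D)^{1/D}\rfloor$. There are at least $t-D+1>g^D$ indices in $\{0,\dots,t\}\setminus I$, so two of them fall in the same subcube.
\end{proof}

The subroutine keeps a set of active blocks with weights $w_u$, together with coefficients $\theta_{au}$ and errors $E_a$. On $\cE$ they will satisfy
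\begin{equation}\label{eq:invariant}
\Big\|\tilde c_a-\sum_{u\text{ active}}\theta_{au}\tilde c_u\Big\|\le E_a\quad(a\in[N]),\qquad\sum_a|\theta_{au}|\le w_u\quad(u\text{ active}).
\end{equation}
For a round that starts with $t>D$ active blocks, put $t'=\max\{\lceil t/4\rceil,D+1\}$ and $\alpha_t=4(t'-D)^{-1/D}$. Note that $\alpha_t\le4$ and $\alpha_t\lesssim t^{-1/D}$. A \emph{candidate} is a function
\[
\varphi=\Big\|w_u\tilde x_u-w_v\tilde x_v-\sum_{j\in I}\lambda_jw_j\tilde x_j\Big\|,\qquad|I|\le D,\quad\lambda_j\in\tfrac1n\Z\cap[-\alpha_t,\alpha_t],
\]
whose arguments are indexed by distinct active blocks. The term with $v$ may be absent. The number $\omega$ in $\Cmp(\varphi,\ell)$ is $w_ur_u+w_vr_v+\sum_j|\lambda_j|w_jr_j$.

\begin{algorithm}[ht]
\caption{Linear Subroutine}\label{alg:linear}
\begin{algorithmic}
\State \textbf{Input:} The radii $r_a$ and $D=k+1$. Initially all blocks are active, $w_a=1$, $\theta_{au}=\one_{a=u}$ and $E_a=0$.
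\State \textbf{(Elimination)} While the number $t$ of active blocks exceeds $D$, run a round. At its start mark all active blocks untouched. As long as at least $\max\{t/2,D+1\}$ are untouched, repeat:
\State \quad 1. For $\ell=1/n,2/n,4/n,\dots$, call $\Cmp(\varphi,\ell)$ for all candidates on untouched blocks, and stop at the first Yes. If a level $\ell\ge(4D+2)\max_uw_u$ is completed without a Yes, halt with no edges.
\State \quad 2. If $v$ is present, then with probability $1/2$ exchange the names $u,v$ and negate all $\lambda_j$.
\State \quad 3. For every $a$, add $|\theta_{au}|(\ell+2\omega)/w_u$ to $E_a$, add $\theta_{au}w_v/w_u$ to $\theta_{av}$, and add $\theta_{au}\lambda_jw_j/w_u$ to $\theta_{aj}$ for $j\in I$.
\State \quad 4. Double $w_v$, multiply $w_j$ by $1+|\lambda_j|$ for $j\in I$, set $w_u=0$, and deactivate $u$. Mark all blocks of $\varphi$ touched.
\State \textbf{(Types)} For $s\in\cD$, call $a$ eligible if $r_a,E_a\le s$. Among the vectors $\theta_a=(\theta_{au})_{u\text{ active}}$ of eligible blocks, choose a basis $(\theta_{b_j})_j$ of their span with maximal absolute determinant. Let $\zeta_a$ be the coordinate vector of $\theta_a$ in this basis. The type of an ordered pair $(a,b)$ of distinct eligible blocks is $\lfloor(\zeta_a-\zeta_b)/s\rfloor$, taken coordinatewise.
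\State \textbf{(Measuring)} For each $s\in\cD$, mark all blocks unused and consider each type once. If some pair of unused blocks has this type, measure one such pair at scale $s$ with range $1$ and mark both blocks used. If a value $\ell'$ is returned, record an edge of length $\ell'+(5D+4)s$ for every pair of this type.
\State \textbf{Output:} All recorded edges.
\end{algorithmic}
\end{algorithm}

A completed round eliminates at least one block, and it touches more than $t/2$ blocks if $t\ge2D+2$. Each relation involves at most $D+2$ blocks, so in every case at least $t/(2D+4)$ blocks are eliminated. Consequently, for every sequence of answers, there are at most $1+(2D+4)\log n$ rounds, and
\begin{equation}\label{eq:product}
\prod_{\text{rounds}}(1+\alpha_t)\lesssim1 .
\end{equation}
A block takes part in at most one positive answer per round, one per scale, and one for its radius. We take $\Delta=3+J+(2D+4)\log n$. Weights grow by a factor of at most $5$ per round, so each search has $O(\log n)$ levels. There are $n^{O(k)}$ candidates, and hence $n^{O(k)}$ tests in total.

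\begin{proposition}\label{prop:linear}
On $\cE$, the output of Algorithm~\ref{alg:linear} satisfies \eqref{eq:goal} with $\gamma=0$ and numbers $z_a$ such that
\[
\E'[\one_\cE\,\bar z]\lesssim\bar\tau\log n+N^{-1/k}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one round.} We work on $\cE$. By Lemma~\ref{lem:compare}, an accepted candidate has value at most $\ell+2\omega$ at the centers. Solving this relation for $\tilde c_u$ and substituting shows that steps 3 and 4 preserve \eqref{eq:invariant}. They increase $\sum_aE_a$ by at most $\ell+2\omega$. The algorithm does not halt early, since every candidate is bounded by $(4D+2)\max_uw_u$.

Let $\Psi=\sum_uw_u\tau_u$ at the start of the round. Whenever a search begins, at least $\max\{t/2,D+1\}$ blocks are untouched, and their weights have not changed during the round. The $t'$ smallest values of $w_u\tau_u$ among them are $O(\Psi/t)$. This follows from Markov's inequality if $t'=\lceil t/4\rceil$, and from $t\le4(D+1)$ otherwise.

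For these $t'$ blocks choose $y_u\in\widetilde H$ with $\|y_u-w_u\tilde c_u\|\le w_ue(c_u)$. Apply Lemma~\ref{lem:relation}, and round the coefficients toward zero to multiples of $1/n$. We obtain a candidate whose value at the centers is at most
\[
\sum_jw_j\big(4e(c_j)+1/n\big)\lesssim\Psi/t,
\]
where the sum runs over its blocks. Active weights are at least $1$, so $\Psi/t\ge1/(2n)$. By Lemma~\ref{lem:compare} the search therefore ends at a level $\ell\lesssim\Psi/t$. At most $t$ candidates are accepted in the round. They involve disjoint sets of blocks, so their numbers $\omega$ sum to at most $4\Psi$. Thus the round increases $\sum_aE_a$ by $O(\Psi)$.

\emph{Step 2: the weights.} This step does not use $\cE$. In one round, the weight of a given block changes at most once. It is multiplied by at most $1+\alpha_t$, or set to zero, or doubled or set to zero according to a fair coin. So the weight, divided by the product of the factors $1+\alpha_t$ over the rounds so far, is a nonnegative supermartingale. By \eqref{eq:product}, its expectation at the start of any round is $O(1)$, where we freeze the weights when elimination ends. Hence $\E'\Psi\lesssim\sum_a\tau_a$ in each round, and Step 1 gives
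\begin{equation}\label{eq:Ea}
\E'\Big[\one_\cE\,\frac1N\sum_aE_a\Big]\lesssim\bar\tau\log n .
\end{equation}

\emph{Step 3: the distances.} Work on $\cE$ again, and fix $s$. For eligible $a$, the vector $\zeta_a$ has at most $D$ coordinates, all in $[-1,1]$. By \eqref{eq:invariant},
\begin{equation}\label{eq:zeta}
\Big\|\tilde c_a-\sum_j\zeta_{aj}\tilde c_{b_j}\Big\|\le(D+1)s .
\end{equation}
The last coordinate in \eqref{eq:zeta} gives $|1-\sum_j\zeta_{aj}|\le(D+1)s$. So the differences $\zeta_a-\zeta_b$ are bounded and their coordinates sum to $O(s)$. It follows that there are $O(s^{-(D-1)})=O(s^{-k})$ types.

By \eqref{eq:zeta}, the distances $\|c_a-c_b\|$ of two pairs of the same type differ by at most $Ds+4(D+1)s=(5D+4)s$. In view of \eqref{eq:measure}, every edge $ab$ recorded at this scale has length between $\|c_a-c_b\|$ and $\|c_a-c_b\|+(10D+13)s$.

Call a block unresolved at scale $s$ if it is not eligible or ends up used. If two distinct blocks are resolved, their type was measured, so an edge joins them. Taking $s=\max\{s_a,s_b\}$ gives \eqref{eq:goal} with $z_a=(10D+13)s_a$; the case $s>1$ is trivial. Each type uses at most two blocks, so
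\[
U_s\lesssim\#\{a:r_a+E_a>s\}+\min\{N,s^{-k}\}.
\]
The proposition follows from \eqref{eq:sa}, \eqref{eq:dyadic} and \eqref{eq:Ea}.
\end{proof}

\section{Privacy and accuracy of Algorithm~\ref{alg:main}}\label{sec:proof}

\begin{proposition}[Privacy]
Algorithm~\ref{alg:main} is $\e$-DP for every $p\ge1$ and for either subroutine.
\end{proposition}

\begin{proof}
If $n_0<m^2$, the output does not depend on the data. Otherwise let $P_V$ be the law of the output given the subsample $V$. The output is a function of the answers to the tests and of the coins of the subroutine. We checked in Section~\ref{sec:sub} that each block takes part in at most $\Delta$ positive answers, for every sequence of answers. Lemmas~\ref{lem:blocks} and~\ref{lem:tests} therefore give $P_{V\cup\{x\}}\le7e\Lambda P_V\le20\Lambda P_V$. Apply Lemma~\ref{lem:subsample} with $q=\e/(40\Lambda)$.
\end{proof}

\begin{proof}[Proof of the accuracy bounds in Theorems~\ref{thm:linear} and~\ref{thm:metric}]
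We always have $W_1^\gamma(\bX,\bY)\le1$, as one sees by setting all distances between the two datasets equal to $1$. If $n_0<m^2$, then $mn_0^{-1/k}\ge1$. With the parameters listed below, each asserted bound is then at least a positive constant, and there is nothing to prove. Otherwise Lemmas~\ref{lem:glue} and~\ref{lem:good} give
\begin{equation}\label{eq:final}
\E W_1^\gamma(\bX,\bY)\lesssim\frac1n+\E[\one_{\cE_0}W_1(\mu_\bX,\mu_c)]+\E[\one_\cE\,\bar z].
\end{equation}

\emph{Theorem~\ref{thm:linear}.} We may assume $\eta(\bX,H)<1$. Then all data points are within distance $2$ of $H$, so their nearest points in $H$ have norm at most $3$. Let $S=\{x\in H:\|x\|\le3\}$. We have $\eta(\bX,S)=\eta(\bX,H)$, and a volume comparison inside $H$ gives \eqref{eq:M} and \eqref{eq:A} with $A=13^k$. Here $m\asymp\log^2n$, $n_0\asymp\e n/\log n$ and $N\asymp\e n/\log^3n$. By Propositions~\ref{prop:length}, \ref{prop:centers} and~\ref{prop:linear}, the right side of \eqref{eq:final} is
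\[
O\big(m\eta_0\log n+N^{-1/k}\big)\lesssim\log^4n\,\big(\eta+(\e n)^{-1/k}\big).
\]
For \eqref{eq:cube}, let $H$ pass through the mean and be spanned by the top $k$ eigenvectors of $\bM$. Its mean squared Euclidean distance from the data is at most $\sum_{i>k}\sigma_i(\bM)$, and $\|\cdot\|_\infty\le\|\cdot\|_2$.

\emph{Theorem~\ref{thm:metric}(a).} Here $m\asymp\log^3n$, $n_0\asymp\e n/\log n$, $K\asymp J/\gamma$ and $J^2/N\asymp\log^6n/(\e n)$. By Propositions~\ref{prop:length}, \ref{prop:centers} and~\ref{prop:metric}, the right side of \eqref{eq:final} is at most a constant times
\[
\eta_0\log^4n+\min\bigg\{\frac{\log^2n}{\gamma}\Big(\frac{\log^6n}{\e n}\Big)^{1/k},\ \log n\,\Big(\frac{\log^6n}{\e n}\Big)^{1/(2k)}\bigg\}.
\]
Since $k\ge2$, this gives the claim.

\emph{Theorem~\ref{thm:metric}(b).} We use the first bound of Proposition~\ref{prop:length} and the second term of the minimum in Proposition~\ref{prop:metric}. The error is at most a constant times
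\[
Jm\,n^{2/p}\eta_0+J\,(J^2m/n_0)^{1/(2k)}\lesssim\log^4n\cdot n^{2/p}\sqrt\Lambda\,\big(\eta+(\e n)^{-1/(2k)}\big).
\]
Finally $n^{2/p}\le e^{2\sqrt{\log n}}$, and $\log^4n\cdot\sqrt\Lambda\lesssim2^p\log^5n\lesssim e^{\sqrt{\log n}}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

A packing argument for $W_1^\gamma$ has to allow for an unknown correspondence between the datasets. Counting all permutations would lose a logarithm. For perturbed grids, only exponentially many correspondences can occur.

Let $G=[L]^k$ with $|G|\le n$, write $|u-v|$ for the $\ell^\infty$ distance on $G$, and put $r=1/(3L)$. We consider families of metrics $\rho_\xi$ on $G$ with
\begin{equation}\label{eq:bilip}
\tfrac12r|u-v|\le\rho_\xi(u,v)\le3r|u-v| .
\end{equation}
The dataset $\bX_\xi$ consists of $\lfloor n/|G|\rfloor$ or $\lceil n/|G|\rceil$ copies of each point of $(G,\rho_\xi)$, and has size $n$. Given $0<h\le r/100$, call $\bY$ \emph{good} for $\xi$ if $W_1^\gamma(\bX_\xi,\bY)<h/32$.

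\begin{lemma}\label{lem:match}
Suppose that $\bY$ is good for $\xi$ and for $\xi_0$. Then there are $U\subseteq G$ with $|G\setminus U|\le|G|/8$ and a map $\pi:U\to G$ such that, for $u,v\in U$,
\begin{equation}\label{eq:match}
\rho_\xi(u,v)\le(1+\gamma)\rho_{\xi_0}(\pi u,\pi v)+6h,\qquad
\rho_{\xi_0}(\pi u,\pi v)\le(1+\gamma)\rho_\xi(u,v)+6h .
\end{equation}
The pair $(U,\pi)$ belongs to a fixed set of at most $2^{7k|G|}$ pairs.
\end{lemma}

\begin{proof}
For each of the two datasets, fix a space as in Definition~\ref{def:W} and a coupling of cost less than $h/32$. By Markov's inequality for $\xi_0$, a fraction at least $31/32$ of the points $Y_a$ lie within $h$ of some grid point $f(a)$. Under the coupling for $\xi$, with probability at least $15/16$ the pair $(u,Y_a)$ is at distance at most $h$ and $f(a)$ is defined. Let $U$ be the set of grid points that occur in such pairs. For $u\in U$ choose one such $a$ and put $\pi u=f(a)$. Every grid point has mass at least $1/(2|G|)$, so $|G\setminus U|\le|G|/8$. If $u,v$ correspond to $a,b$, then
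\[
\rho_\xi(u,v)\le\widehat\rho(Y_a,Y_b)+2h\le(1+\gamma)\big(\rho_{\xi_0}(\pi u,\pi v)+2h\big)+2h .
\]
This gives the first inequality in \eqref{eq:match}, and the second is symmetric.

By \eqref{eq:bilip} and \eqref{eq:match}, $|\pi u-\pi v|\le13|u-v|$. List $U$ in the order of a fixed Hamiltonian path of the grid. There are at most $2^{|G|}$ choices of $U$ and $|G|$ choices of the first image. If the next element of $U$ comes $g$ steps later on the path, its image has at most $(26g+1)^k\le27^{kg}$ choices. The total is at most $2^{|G|}|G|\,27^{k|G|}\le2^{7k|G|}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each part we fix an output $\bY$ that is good for some $\xi_0$, and count the $\xi$ for which it is good. If $\xi$ and $\xi'$ give the same pair $(U,\pi)$ in Lemma~\ref{lem:match}, then
\begin{equation}\label{eq:same}
\rho_\xi(u,v)\le(1+3\gamma)\rho_{\xi'}(u,v)+18h\qquad(u,v\in U),
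\end{equation}
and the same holds with $\xi$ and $\xi'$ exchanged.

(a) Put $K=\lfloor\min\{1/(10\gamma),(\e n)^{1/(2k)}\}\rfloor$, so that $K\ge11$. Let $L$ be the smallest multiple of $K$ with $LK\ge5(\e n)^{1/k}$. Then $LK\le6(\e n)^{1/k}$, and in particular $|G|\le\e n$. Divide $G$ into boxes of side $K$. For each unordered pair of distinct points in a common box choose a bit $\xi_{uv}$, and put $\xi_{uv}=0$ for all other pairs. The number of free bits is
\[
P=\tfrac12|G|(K^k-1)\ge\max\{28k|G|,\ 6\e n\}.
\]
For $u\ne v$ define
\[
\rho_\xi(u,v)=r\big(|u-v|+1+\xi_{uv}\big).
\]
This is a metric because $1+\xi_{uv}\in\{1,2\}$. It has diameter at most $1$ and satisfies $r|u-v|\le\rho_\xi(u,v)\le3r|u-v|$. A volume comparison gives \eqref{eq:M} and \eqref{eq:A} with $A=7^k$. The map $u\mapsto(\rho_\xi(u,v))_{v\in G}$, padded with zeros, embeds it isometrically in $[0,1]^d$.

Take $h=r/100$. Distances within a box are at most $r(K+1)$, and $3\gamma r(K+1)+18h\le0.78r$. So \eqref{eq:same} forces $\xi_{uv}=\xi'_{uv}$ for all $u,v\in U$. At most $\frac18|G|(K^k-1)=P/4$ free bits involve a point outside $U$. Hence $\bY$ is good for at most $2^{7k|G|+P/4}\le2^{P/2}$ of the $2^P$ datasets. Since $2^{-P/2}\le\frac12e^{-\e n}$, Lemma~\ref{lem:packing} gives a dataset with expected error at least $h/64\gtrsim K(\e n)^{-1/k}$. This is the asserted bound.

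(b) Let $\gamma=0$ and $L=\lfloor(\e n)^{1/k}\rfloor$. For large $\e n$ we have $L\ge8$ and $\e n/2\le|G|\le n$. Put $T=2^{28k}$. For $\xi\in\{0,\dots,T-1\}^G$, place the grid point $u$ at
\[
r\Big(u+\frac{\xi_u}{2T}(1,0,\dots,0)\Big)\in[0,1]^k .
\]
The resulting metrics satisfy \eqref{eq:bilip}. Take $h=r/(100T)$. If $u$ and $v$ lie on a line parallel to the first axis, their distance is a multiple of $r/(2T)>18h$ and determines $\xi_u-\xi_v$. By \eqref{eq:same}, the pair $(U,\pi)$ and one value on each of the $|G|/L$ such lines determine $\xi$ on $U$. So $\bY$ is good for at most
\[
2^{7k|G|}\,T^{|G|/L+|G|/8}\le T^{|G|/2}
\]
of the $T^{|G|}$ datasets. Since $T^{-|G|/2}\le\frac12e^{-\e n}$, Lemma~\ref{lem:packing} gives expected error at least $h/64\gtrsim(\e n)^{-1/k}$.
\end{proof}

\section{Conclusion}

In private synthetic data for low-dimensional datasets, the ambient dimension is the price of reporting where the data are. Their distances and masses can be released without it, under pure differential privacy and in polynomial time, in any metric space. Up to logarithmic factors, the optimal exponent is $1/k$ for affine subspaces and $1/(2k)$ for general $k$-dimensional sets. A distortion $1+\gamma$ interpolates between the two rates.

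Several questions remain. We do not know whether the logarithmic factors can be removed, in particular the one multiplying $\eta$, or whether the factor $e^{3\sqrt{\log n}}$ in Theorem~\ref{thm:metric}(b) can be made polylogarithmic. Subsampling introduces an error of order $(\e n)^{-1/2}$, so the method does not give the rate $(\e n)^{-1}$ when $k=1$. The sets in Theorem~\ref{thm:lower}(a) are rough, and smooth manifolds may admit a better exponent than $1/(2k)$ without distortion. Finally, our lower bounds use pure privacy, and the optimal exponents under approximate privacy are open.

\end{document}
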